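# When does a low-rank Hessian make a convex problem low-dimensional?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a convex function with values in $[0,1]$ has a Hessian of rank at most $k$ throughout a convex body, and nothing else is known about it. We ask whether $k$ can replace the dimension in the oracle complexity of minimizing it. The answer depends on the shape of the body. On a Euclidean ball, $O(k^2\log^5(k/\varepsilon))$ first-order queries give accuracy $\varepsilon$, with no dependence on dimension, smoothness or conditioning. On every centrally symmetric body, $\widetilde O(k^2/\varepsilon)$ queries suffice. There a polynomial dependence on $1/\varepsilon$ is necessary: on the $\ell_1$ ball, $\varepsilon^{-1/2+\xi}$ queries are needed for any fixed $\xi>0$, even when $k$ is polylogarithmic in $1/\varepsilon$. On the simplex no dimension-free bound exists, even for $k=1$ and $\varepsilon=1/2$. The lower bounds hold for randomized methods with access to derivatives of all orders.

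## 1. Introduction

Let $\Theta\subset\mathbb R^N$ be a convex body and let $f:\Theta\to[0,1]$ be convex. The center-of-gravity method [11, 15] finds an $\varepsilon$-minimizer of $f$ with $O(N\log(1/\varepsilon))$ first-order queries. It needs no norm and no regularity constant, and on the cube it is optimal [14]. Removing the factor $N$ therefore takes extra structure.

Duan and Lyu [2] propose one such structure in their analysis of the Randomized Low-rank Quasi-Newton method (RLQN). They assume that on a ball around a minimizer the Hessian is positive semidefinite of rank at most $k$, and they stress that its range may vary from point to point. Their superlinear rate also needs a Lipschitz Hessian, a Polyak–Łojasiewicz (PL) inequality and a sufficiently good starting point. We ask what the rank assumption gives by itself:

*Can the Hessian rank take the place of the dimension in the center-of-gravity bound?*

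If the assumption holds on all of $\mathbb R^N$, the answer is yes. The cylinder theorems [9, 16] then give $f(\theta)=\varphi(A\theta)+\langle b,\theta\rangle$ with $A\in\mathbb R^{k\times N}$, so all gradients lie in one subspace of dimension at most $k+1$. On a bounded domain the class is much larger. It contains the Lagrangian duals

$$f(\theta)=-\min_{t\in\mathbb R^k}\Big\{\psi(t)+\sum_{i=1}^N\theta_iu_i(t)\Big\}\tag{1}$$

whenever the expression in braces is smooth and strongly convex in $t$. The gradient $-(u_i(t(\theta)))_i$ then moves on a $k$-dimensional surface, which may span $\mathbb R^N$.

**Descent by adaptive cuts.** Our method takes short steps of Frank–Wolfe type [4],

$$y\leftarrow(1-\alpha)y+\alpha s,\tag{2}$$

and finds the target $s$ by cutting planes in a subspace learned from the gradients. We prove that the gradients met during one such search are close to a subspace of dimension $\widetilde O(k)$. The subspace is learned again at each step.

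**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $x_\pm=\max\{\pm x,0\}$. The $k$-skeleton of a simplex is the union of its faces of dimension at most $k$. The symbol $\widetilde O$ hides powers of $\log(k/\varepsilon)$. Throughout, $k\ge1$ and $0<\varepsilon\le1/2$.

**Related works and Contribution.** Duan and Lyu's follow-up [3] obtains a global $O(n^{-2})$ rate for convex functions with a Lipschitz Hessian of rank at most $k$. Doikov, Stich and Jaggi [1] and Liu et al. [13] exploit decay of the Hessian spectrum. Beyond quadratics, they also need control on how fast the Hessian changes. Lin and Zhang [12] treat functions with few smooth pieces, using an inner cutting-plane loop around a fixed anchor, as we do.

The closest method to ours is Gladin's [5], a cutting-plane method that enlarges its working dimension as it discovers directions. Its cost is small when the observed gradients are exactly or approximately low-dimensional. We use the same device, but have to derive that property from the Hessian rank. For the influence of the domain on the complexity of smooth problems, see [8].

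| Source | Setting | Queries or iterations |
|---|---|---|
| [11, 15] | any body, any convex $f$ | $O(N\log(1/\varepsilon))$ |
| [2] | rank $k$, Lipschitz Hessian, PL, close start | superlinear |
| [3] | rank $k$, Lipschitz Hessian | $O(\varepsilon^{-1/2})$ |
| **Thm. 2** | rank $k$, Euclidean ball | $\widetilde O(k^2)$ |
| **Thm. 2** | rank $k$, any symmetric body | $\widetilde O(k^2/\varepsilon)$ |
| **Cor. 4** | polylogarithmic rank, $\ell_1$ ball | at least $\varepsilon^{-1/2+\xi}$ |
| **Thm. 5** | rank one, simplex, $\varepsilon=1/2$ | unbounded in $N$ |

Table 1: Guarantees for convex minimization. The bounds of [2, 3] use Hessian entries and depend on regularity constants. The others have no such dependence.

Our contributions are:

- *A dimension-free, affine-invariant bound that uses only convexity and Hessian rank* (Thms. 1, 2).
- *A proof that no bound polynomial in $k$ and $\log(1/\varepsilon)$ holds on all symmetric bodies* (Thm. 3, Cor. 4).
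- *A proof that without symmetry the rank does not bound the complexity at all* (Thm. 5).

We know of no earlier complexity results specific to this class that are free of regularity constants.

## 2. Statement of the algorithm

The algorithm minimizes $f$ over a compact convex set $X\subset\operatorname{int}\Theta$. It works in the affine hull of $X$. Restriction does not increase the Hessian rank, so we may assume that $X$ has nonempty interior. Put

$$E=X-X,\qquad \|g\|_*=\max_{v\in E}\langle g,v\rangle .$$

Given a margin parameter $\rho\in(0,1]$, let $L=4/(\rho\varepsilon)$. Let $q$ be the least integer larger than $k$ with

$$2^q>(37q^3L)^{k+1},\tag{3}$$

so that $q=O(k\log(kL))$. Set $\alpha=\rho/(216q)$ and $M=\lceil q+3q\ln(4qL)\rceil$. For a list $\mathcal B$ of vectors, let $\Pi_{\mathcal B}x=(\langle b,x\rangle)_{b\in\mathcal B}$.

**Algorithm 1** Descent by adaptive cuts

1. Choose any $y\in X$ and set $\Delta\leftarrow1$.
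2. While $\Delta>\varepsilon$, run Algorithm 2 on $(y,\Delta)$. If it returns $\theta$, set $y\leftarrow\theta$. If it fails, set $\Delta\leftarrow\Delta/2$.
3. Output $y$.

**Algorithm 2** Search for one descent step

Set $P\leftarrow X$ and $\mathcal B\leftarrow(\nabla f(y))$, leaving $\mathcal B$ empty if $\nabla f(y)=0$. Repeat the following steps $M$ times, and report failure if no point is returned.

1. Choose $s\in P$ such that $\Pi_{\mathcal B}s$ is the centroid of $\Pi_{\mathcal B}P$.
2. Query $\theta=(1-\alpha)y+\alpha s$. If $f(\theta)\le f(y)-\alpha\Delta/4$, return $\theta$.
3. Set $D=f(y)-f(\theta)-\langle\nabla f(\theta),y-\theta\rangle$ and $a=\dfrac{2\alpha\nabla f(\theta)}{D+\alpha\Delta/2}$.
4. Let $\bar a$ be a point of $\operatorname{span}\mathcal B$ nearest to $a$ in $\|\cdot\|_*$.
5. If $\|a-\bar a\|_*>1/2$, append $a$ to $\mathcal B$. Otherwise set $P\leftarrow P\cap\{x:\langle\bar a,x-s\rangle\le0\}$.

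## 3. Main results

We count oracle queries. The domain is known, and computations involving only the domain and past answers are free. The upper bounds use values and gradients.

**A1 (Low-rank convex objective)** *The function $f:\Theta\to[0,1]$ is continuous and convex. On $\operatorname{int}\Theta$ it is $C^2$ and $\operatorname{rank}\nabla^2f\le k$.*

**A2 (Margin)** *The compact convex set $X$ satisfies $X+\rho(X-X)\subset\operatorname{int}\Theta$.*

**Theorem 1 (Minimization with a margin)** *Under A1 and A2, Algorithm 1 outputs $y$ with $f(y)\le\min_Xf+\varepsilon$ after*

$$O\Big(\frac{k^2}{\rho}\log^4\frac{k}{\rho\varepsilon}\Big)$$

*queries. The implied constant is absolute.*

So when the rank bound holds well beyond the feasible set, the problem is low-dimensional whatever the shape of that set. To minimize over all of $\Theta$, we must create a margin.

**Theorem 2 (Symmetric bodies and balls)** *Under A1, a deterministic algorithm finds an $\varepsilon$-minimizer of $f$ on $\Theta$ with*

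*(i) $O(k^2\varepsilon^{-1}\log^4(k/\varepsilon))$ queries if $\Theta$ is centrally symmetric;*

*(ii) $O(k^2\log^5(k/\varepsilon))$ queries if $\Theta$ is an ellipsoid.*

Part (ii) applies, after rescaling $f$, to any closed ball inside the neighborhood in assumption A3 of [2]. It needs neither the PL inequality nor a good starting point.

For the lower bounds we allow any *local oracle*, meaning one whose answer at $\theta\in\Theta$ depends only on $f$ in an arbitrarily small neighborhood of $\theta$. This covers Hessian columns, full Hessians and higher derivatives. We say that accuracy $\varepsilon$ *requires $n$ queries* if every randomized algorithm making fewer than $n$ queries fails, with probability at least $3/4$, to output an $\varepsilon$-minimizer of some $C^\infty$ function satisfying A1.

**Theorem 3 (Lower bound on symmetric bodies)** *Let $m\ge2$ and $d\ge1$ be integers, and put*

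$$k=2(m-1)d,\qquad \varepsilon=(500m^2d)^{-(d+3)}.$$

*Then accuracy $\varepsilon$ requires $m^d$ queries on an $\ell_1$ ball of suitable dimension. The same holds on an explicit symmetric polytope of dimension at most $\varepsilon^{-5}$.*

**Corollary 4 (No analogue of the center-of-gravity bound)** *On these domains:*

*(i) for every even $k$, some accuracy with $\log(1/\varepsilon)=O(k\log k)$ requires $2^{k/2}$ queries;*

*(ii) for each $\xi\in(0,1/2)$ and all sufficiently small $\varepsilon$, there is $k\le(\log(1/\varepsilon))^{O(1/\xi)}$ for which accuracy $\varepsilon$ requires $\varepsilon^{-1/2+\xi}$ queries.*

The $\ell_1$ balls used here have exponentially large dimension. The polytopes show that in dimension $N$, functions of rank $\operatorname{polylog}N$ can require $N^{\Omega(1)}$ queries at accuracy $N^{-O(1)}$.

**Theorem 5 (No dimension-free bound without symmetry)** *For every $n$ there is a simplex on which accuracy $1/2$ requires $n$ queries with $k=1$.*

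Two gaps remain. On balls, we do not know whether $k^2$ can be reduced to $k$. On symmetric bodies with polylogarithmic rank, we only locate the exponent of $1/\varepsilon$ between $1/2$ and $1$. We also make no claim of practical efficiency, since Algorithm 2 computes centroids in dimension up to $q$.

# Supplementary Material

## Appendix A. Preliminary lemmas

We use two classical facts about volumes.

**Lemma 6** *Let $Y\subset\mathbb R^j$ be a convex body.*

*(i) (Grünbaum [6]) A halfspace whose boundary contains the centroid of $Y$ contains at most a fraction $1-1/e$ of its volume.*

*(ii) Let $Y'$ be the projection of $Y$ that deletes the last coordinate, and let $\ell$ be the length of its longest fiber. Then $\ell\operatorname{vol}(Y')/j\le\operatorname{vol}(Y)\le\ell\operatorname{vol}(Y')$.*

The lower bound in (ii) holds because the fiber length is concave on $Y'$, so the region under its graph contains a cone of height $\ell$. A point has zero-dimensional volume $1$.

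The next lemma is the only place where the upper bounds use the rank.

**Lemma 7 (Approximate subgradients lie near a skeleton)** *Let $F$ be convex and $C^2$ near $\{\|u\|\le R\}\subset\mathbb R^q$, with $\operatorname{rank}\nabla^2F\le k$. Let $h>0$, and let $\Sigma$ be a simplex whose vertices $p$ satisfy*

$$F(u)\ge F(0)+\langle p,u\rangle-h\qquad\text{for all }\|u\|\le R.\tag{4}$$

*Then every point of $\Sigma$ is within distance $3h/R$ of its $k$-skeleton.*

**Proof** Inequality (4) extends to all $p\in\Sigma$. Put $\lambda=3h/R^2$ and

$$\phi(p)=\max_{\|u\|\le R}\Big\{\langle p,u\rangle-F(u)+F(0)-\frac\lambda2\|u\|^2\Big\}.$$

For $p\in\Sigma$, the expression in braces vanishes at $0$ and is at most $h-\lambda\|u\|^2/2$. Hence $0\le\phi(p)\le h$, and the unique maximizer $u(p)$ is interior. It solves $p=\nabla F(u)+\lambda u$. By the inverse function theorem, $\phi$ is $C^2$ near $\Sigma$, with

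$$\nabla^2\phi(p)=\big(\nabla^2F(u(p))+\lambda I\big)^{-1}.$$

Fix $c\in\Sigma$, and let $\bar p$ maximize $\phi(p)-\|p-c\|^2/(3\lambda)$ on $\Sigma$. Suppose $\bar p$ lies in the relative interior of a face of dimension greater than $k$. That face has a unit direction in $\ker\nabla^2F(u(\bar p))$. Along it, the maximized function has second derivative $1/\lambda-2/(3\lambda)>0$, a contradiction.

So $\bar p$ is in the $k$-skeleton. Comparing it with $c$ gives $\|\bar p-c\|^2\le3\lambda h=9h^2/R^2$. ∎

## Appendix B. Proof of the upper bounds

Assume A1 and A2, and consider one call to Algorithm 2. Since $0\le f\le1$ on $X+\rho E$, convexity gives $\|\nabla f\|_*\le1/\rho$ on $X$. Also $D\ge0$ and $\Delta>\varepsilon$, so every vector $a$ formed in step 3 satisfies

$$\|a\|_*\le\frac4{\rho\Delta}\le L.\tag{5}$$

**Lemma 8 (Few directions)** *Algorithm 2 appends fewer than $q$ vectors to $\mathcal B$.*

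**Proof** Suppose it appends $b_1,\dots,b_q$, and put $b_0=\nabla f(y)$. By duality for the distance to a subspace, there are $v_1,\dots,v_q\in E$ with

$$\langle b_i,v_l\rangle=0\quad(0\le i<l),\qquad\langle b_l,v_l\rangle>1/2 .$$

Let $p_i=(\langle b_i,v_l\rangle)_{l=1}^q$ and $\Sigma=\operatorname{conv}(0,p_1,\dots,p_q)$. The vectors $p_i$ form a triangular matrix, so

$$\operatorname{vol}\Sigma\ge2^{-q}/q!\ge(2q)^{-q}.\tag{6}$$

By (5), $\|p_i\|\le L\sqrt q$.

Define

$$F(u)=\frac4{\rho\Delta}\,f\Big(y+\rho\sum_lu_lv_l\Big),\qquad\|u\|\le q^{-1/2}.$$

Since $\sum_l|u_l|\le1$, the argument of $f$ lies in $y+\rho E\subset\operatorname{int}\Theta$. Thus $F$ is convex and $C^2$ with Hessian rank at most $k$.

We next check (4). Let $g$ and $D$ be the gradient and the number that produced $b_i$, and put $h_0=\alpha\Delta/2$. Convexity gives, for all $x\in\Theta$,

$$f(x)\ge f(y)+\langle g,x-y\rangle-D,\qquad f(x)\ge f(y)+\langle b_0,x-y\rangle .$$

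Average these with weights $h_0/(D+h_0)$ and $D/(D+h_0)$. When $\langle b_0,x-y\rangle=0$, the result implies

$$f(x)\ge f(y)+\tfrac\Delta4\langle b_i,x-y\rangle-h_0 .$$

Hence $p_i$ satisfies (4) with $h=4h_0/(\rho\Delta)=1/(108q)$. So does the vertex $0=\nabla F(0)$. By Lemma 7, $\Sigma$ lies within $\tau\sqrt q$ of its $k$-skeleton, where $\tau=1/(36q)$.

Each point of the skeleton is a combination of $k+1$ of the $p_i$ with coefficients in $[0,1]$. Rounding the coefficients down to multiples of $\tau/(qL)$ moves the point by at most $\tau\sqrt q$. Therefore $\Sigma$ is covered by at most

$$q^{k+1}(1+36q^2L)^{k+1}\le(37q^3L)^{k+1}$$

balls of radius $2\tau\sqrt q$. Each has volume at most $(2\tau\sqrt{2\pi e})^q\le(4q)^{-q}$. Together with (6), this contradicts (3). ∎

**Lemma 9 (Descent)** *If $f(y)-\min_Xf>\Delta/2$, then Algorithm 2 does not fail.*

**Proof** Let $\theta_*$ minimize $f$ on $X$. In a round that does not return, write $g=\nabla f(\theta)$. Then

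$$\begin{aligned}\alpha\langle g,s-\theta_*\rangle&=(1-\alpha)\langle g,\theta-y\rangle+\alpha\langle g,\theta-\theta_*\rangle\\&\ge(1-\alpha)D+\big(f(\theta)-f(y)\big)+\alpha\big(f(y)-f(\theta_*)\big)\\&\ge D/2+\alpha\Delta/4 .\end{aligned}$$

So $\langle a,s-\theta_*\rangle\ge1$. If the round makes a cut, then $\langle\bar a,s-\theta_*\rangle\ge1/2$ and $\|\bar a\|_*\le2L$. It follows that $P$ always contains $\theta_*+(X-\theta_*)/(4L)$.

The list $\mathcal B$ is linearly independent and has at most $q$ elements by Lemma 8. Hence at all times

$$V:=\frac{\operatorname{vol}(\Pi_{\mathcal B}P)}{\operatorname{vol}(\Pi_{\mathcal B}X)}\ge(4L)^{-q}.$$

Initially $V=1$. A cut has $0\ne\bar a\in\operatorname{span}\mathcal B$, so it multiplies $V$ by at most $1-1/e$ by Lemma 6(i). Appending a vector multiplies $V$ by at most $q$ by Lemma 6(ii), because each fiber for $P$ is contained in a fiber for $X$.

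The number $n_c$ of cuts therefore satisfies $(1-1/e)^{n_c}q^q\ge(4L)^{-q}$, which gives $n_c<3q\ln(4qL)$. Thus fewer than $M$ rounds can pass without a return. ∎

**Proof [of Theorem 1]** The inequality $f(y)-\min_Xf\le\Delta$ holds initially, and Lemma 9 shows that it is preserved. So the output is $\varepsilon$-optimal.

For each of the $O(\log(1/\varepsilon))$ values of $\Delta$, there are at most $4/\alpha$ successful calls and one failed call. Each call uses at most $M+1$ queries. The total is $O(\rho^{-1}q^2\log(qL)\log(1/\varepsilon))$, which gives the stated bound. ∎

**Proof [of Theorem 2]** Let $\theta_*$ minimize $f$ on $\Theta$, and place the center of $\Theta$ at $0$. Convexity gives

$$f(r\theta_*)\le f(\theta_*)+1-r\qquad(0\le r\le1).\tag{7}$$

For (i), apply Theorem 1 with $X=(1-\varepsilon/2)\Theta$, margin $\varepsilon/8$ and accuracy $\varepsilon/2$.

For (ii), A1 is affinely invariant, so let $\Theta$ be the unit ball. We work in stages $\delta=2,1,\frac12,\dots$, ending with the first $\delta\le\varepsilon$. Each stage has a unit vector $u$, arbitrary in the first stage. Put

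$$r=1-\delta/4,\qquad X=\{x:\|x\|\le r,\ \langle u,x\rangle\ge1-2\delta\}.$$

Use Algorithm 1 to find an $(\varepsilon\delta/32)$-minimizer $z$ on $X$. Pass $u=z/\|z\|$ to the next stage, or any unit vector if $z=0$. Finally, output the best $z$ found.

*The margin is constant.* Every $x\in X$ has $\|x-u\|^2\le4\delta$ and $\|x\|^2\ge1-4\delta$. So any $x,x'\in X$ satisfy $\|x-x'\|^2\le16\delta$ and $1-12\delta\le\langle x,x'\rangle\le1$. With $\rho=1/100$ and $x,x',x''\in X$,

$$\|x+\rho(x'-x'')\|^2\le r^2+24\rho\delta+16\rho^2\delta<1,$$

because $1-r^2\ge3\delta/8$. Thus each of the $O(\log(1/\varepsilon))$ stages costs $O(k^2\log^4(k/\varepsilon))$ queries.

*The caps contain the minimizer.* Suppose every stage has $f(z)>f(\theta_*)+\varepsilon$. We show by induction that $\langle u,\theta_*\rangle\ge1-\delta$ in each stage. This is trivial for $\delta=2$.

Let $\sigma=\delta/16$ and $z'=z+\sigma(\theta_*-z)$. Then $\langle u,z'\rangle\ge1-2\delta$ and $f(z')<f(z)-\sigma\varepsilon<\min_Xf$. So $\|z'\|>r$, and

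$$r^2<(1-2\sigma)\|z\|^2+2\sigma\langle z,\theta_*\rangle+4\sigma^2 .$$

Since $\|z\|\le r$, we get $\langle z,\theta_*\rangle>r^2-2\sigma\ge0$. As $r\ge1/2$, this gives $\langle z/\|z\|,\theta_*\rangle\ge r-4\sigma=1-\delta/2$, completing the induction.

In the last stage we therefore have $r\theta_*\in X$. By (7), $f(z)\le f(\theta_*)+\delta/4+\varepsilon\delta/32\le f(\theta_*)+\varepsilon$, a contradiction. ∎

## Appendix C. Chains of hidden constraints

The hard functions have the form (1). A query selects weights for some constraints on $t$, and the answer is determined by the constraints near the penalized minimizer. We want a long list of constraints in which penalizing the first $i$, with any weights, exposes at most one more.

**Definition 10 (Chain)** *Let $\ell_1,\dots,\ell_n$ be affine functions, let $Q$ be the unit cube in their domain, and let $c$ be a positive vector. A point $t\in Q$ is **$i$-stationary** if it minimizes*

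$$\langle c',\cdot\rangle+\sum_{j\le i}\lambda_j\ell_j$$

*over $Q$, for some $c\le c'\le2c$ and some $\lambda_j\ge0$ such that $\lambda_j=0$ whenever $\ell_j(t)<-1/2$. The data form a **$\delta$-chain of length $n$ and level $\gamma$** if:*

*(C1) $\ell_j\le2$ on $Q$ for all $j$, $\ \ell_j(\mathbf 1)\le-1$ for $j<n$, and $\ell_n\equiv\gamma$;*

*(C2) for $0\le i\le n-2$, every $i$-stationary $t$ satisfies $\max_{j\le i+1}\ell_j(t)\ge\delta+\max_{j\ge i+2}\ell_j(t)$.*

Rescaling $c$ does not affect this definition. With very steep constraints, one dimension is enough.

**Lemma 11** *For every $n\ge2$ there is a $\frac1{2n}$-chain of length $n$ and level $1$ on $[0,1]$.*

**Proof** Take any $c>0$. Put $\gamma_j=2-j/n$ and $G_j=3(6n)^{n-1-j}$. Let $\ell_j(t)=\gamma_j-G_jt$ for $j<n$, and $\ell_n\equiv1$. Then (C1) is clear.

If $t>0$ is $i$-stationary, some $\lambda_j$ with $j\le i$ is positive, so $t\le3/G_j\le3/G_i$. In this case, and also when $t=0$,

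$$\ell_{i+1}(t)\ge\gamma_{i+1}-\frac1{2n}=\gamma_{i+2}+\frac1{2n}.$$

This gives (C2). ∎

On symmetric domains, such steep constraints would force an exponentially small $\varepsilon$. We instead build a counter, in the spirit of the recursive construction of Klee and Minty [10].

**Lemma 12 (Counter)** *Let $k=2(m-1)d$. There is a $\frac1k$-chain of length $m^d$ and level $1$ on $[0,1]^k$ with*

$$\|\nabla\ell_j\|_\infty\le6,\qquad\min_lc_l\ge25,\qquad\|c\|_1\le(250mk)^d .$$

**Proof** Fix $\delta=1/k$. Start in dimension zero with $n=1$, $\ell_1\equiv2$ and $C=1$. We apply the following step $d$ times.

*Construction.* Take a $\delta$-chain of length $n$ and level $\gamma$ in variables $t$, with $\|c\|_1\le C$. Add variables $y_p,z_p\in[0,1]$ for $1\le p<m$, with costs $25C$ and $225C/\delta$ respectively. Use the conventions $y_0=1$ and $y_m=z_m=0$, and put $\gamma_p=\gamma-2(p-1)\delta$. For $1\le p\le m$ and $j<n$, define

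$$A^p_j=\ell_j(t)-6(1-y_{p-1})-6\sum_{l\ge p}y_l,\qquad\varphi_p=\gamma_p-\delta y_p-3z_p .$$

List these functions in blocks $(A^p_1,\dots,A^p_{n-1},\varphi_p)$ for $p=1,\dots,m$. Raising $y_p$ switches off the first $p$ copies of the old chain and switches on the next one.

The new list has length $mn$ and level $\gamma-2(m-1)\delta$. Its costs sum to at most $250mkC$, which we take as the new $C$. It satisfies (C1) and the gradient bound. After $d$ steps the level is exactly $1$, so every $\gamma_p$ that occurs is at least $1$. It remains to prove (C2).

*Multipliers.* Let $(t,y,z)$ be $i$-stationary, where $i=(p-1)n+i'\le mn-2$ and $0\le i'\le n-1$. Let $\Lambda_j$ be the sum of the multipliers of all copies of $\ell_j$. Each copy is at most $\ell_j(t)$, so $\Lambda_j>0$ implies $\ell_j(t)\ge-1/2$.

The point $t$ minimizes its cost plus $\sum_j\Lambda_j\ell_j$ over the old cube. Comparing it with $\mathbf 1$ gives $\frac12\sum_j\Lambda_j\le2C$. Hence the copies contribute at most $24C$ in absolute value to the coefficient of any $y_l$ in the minimized affine function. This has two consequences.

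(a) *For $l\ge p$ we have $y_l=z_l=0$.* Indeed, $\varphi_l$ has no multiplier, so for $l<m$ both variables have positive coefficients. Thus $\varphi_l=\gamma_l$ for $l\ge p$, all copies after the $p$-th are at most $-4$, and $A^p_j=\ell_j(t)-6(1-y_{p-1})$.

(b) *Either $y_{p-1}=1$ or $\varphi_{p-1}\ge\gamma_p+\delta$.* For $p=1$ this is the convention, and if $z_{p-1}=0$ the second alternative holds. If $z_{p-1}>0$, the multiplier of $\varphi_{p-1}$ is at least $75C/\delta$. The coefficient of $y_{p-1}$ is then at most $50C+24C-75C<0$, so $y_{p-1}=1$.

*Verification of (C2).* If $i'=n-1$, the function in position $i+1$ is $\varphi_p=\gamma_p$. By (a), it exceeds every later function by at least $\delta$.

Now let $i'\le n-2$. By (a), it suffices to show that the maximum of the first $i+1$ functions exceeds $\gamma_p$, and each $A_j^p$ with $j\ge i'+2$, by at least $\delta$.

If $y_{p-1}\le1/2$, then every $A^p_j\le-1$, and (b) gives the claim.

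If $y_{p-1}>1/2$, all earlier copies are below $-1$ and have zero multipliers. So $t$ is $i'$-stationary for the old chain. Its property (C2) shows that $\max_{j\le i'+1}A^p_j$ exceeds each later $A^p_j$ by at least $\delta$. If $y_{p-1}=1$, this maximum is also at least $\gamma+\delta\ge\gamma_p+\delta$. Otherwise $\varphi_{p-1}\ge\gamma_p+\delta$ by (b). ∎

## Appendix D. Proof of the lower bounds

Fix a $\delta$-chain of length $n\ge2$ and level $1$ on $Q=[0,1]^k$, with $\delta\le1$. Let $G\ge1$ bound all $\|\nabla\ell_j\|_\infty$, assume $\min_lc_l\ge3G+4$, and put $C=\|c\|_1$. Distances in the variable $t$ are measured in $\ell_\infty$.

**Smoothing.** Put $\omega=\delta/(6kG)$ and $\beta=2kG/\omega=12k^2G^2/\delta$. Choose a smooth probability density $\kappa$ supported in $[-\omega,\omega]$ with $\int|\kappa'|\le2/\omega$. Let $u_j$ be the convolution of $\max\{0,\ell_1,\dots,\ell_j\}$ with $\kappa^{\otimes k}$, and let $u_0=0$. Then

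$$\|\nabla u_j\|_\infty\le G,\qquad0\preceq\nabla^2u_j\preceq\beta I,\qquad u_n\ge1=u_n(\mathbf 1),\qquad u_j(\mathbf 1)=0\ \ (j<n).$$

Define

$$R(t)=\tfrac32\langle c,t\rangle+\tfrac12\|t\|^2,\qquad R_1=R(\mathbf 1)\le2C,\qquad\eta=\frac1{8(1+R_1)} .$$

Within distance $\omega$ of $Q$ we have $0\le u_j\le3$ and $R\ge-R_1$.

**Domains.** Let $B$ be a prime between $4n^2\beta/\eta$ and $8n^2\beta/\eta$. To each word $v\in\mathbb F_B^n$ we assign a vector $x_v$, and to each word $\pi$ of length at most $n$ a linear functional $w_\pi$. We require

$$w_\pi(x_v)=1\ \text{ if $\pi$ is a prefix of $v$},\qquad0\le w_\pi(x_v)\le n/B\ \text{ otherwise}.\tag{8}$$

We use two such assignments.

1. The $x_v$ are the standard basis vectors of $\mathbb R^{B^n}$, and $w_\pi$ sums the coordinates indexed by words with prefix $\pi$.
2. The $x_v$ list Reed–Solomon encodings [7] of the prefixes of $v$. One coordinate equals $1$ and is read by the functional of the empty word. For $1\le j\le n$ and $a,b\in\mathbb F_B$, coordinate $(j,a,b)$ is the indicator of $\sum_{i\le j}v_ia^{i-1}=b$. For $\pi$ of length $j$, the functional $w_\pi$ averages the coordinates $(j,a,\sum_{i\le j}\pi_ia^{i-1})$ over $a$. Distinct polynomials of degree less than $n$ agree at fewer than $n$ points, which gives (8). The dimension is at most $1+nB^2$.

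The domain $\Theta$ is $\operatorname{conv}\{\pm x_v\}$ for either assignment, or the simplex $\operatorname{conv}\{x_v\}$ for the first. In each case it is regarded as a body in its affine hull.

**The hard function.** Fix a hidden word $\sigma\in\mathbb F_B^n$. Let $w_j$ be the functional of its prefix of length $j$, and let $w_{n+1}=0$. Put

$$p_j=w_j-w_{j+1}\quad(0\le j\le n),\qquad D=1-w_0 .$$

Write $\theta\in\Theta$ as $\sum_v\theta_vx_v$ with $\sum_v|\theta_v|\le1$. Let $p_j^0$ be the sum of $\theta_v$ over the words whose longest common prefix with $\sigma$ has length $j$. By (8),

$$\sum_j|p_j(\theta)-p_j^0|\le\frac{2n^2}B\le\frac\eta{2\beta}.\tag{9}$$

Since $w_0(\theta)=\sum_v\theta_v$, we have $\sum_v(\theta_v)_-\le D(\theta)/2$. Consequently, on $\Theta$,

$$0\le D\le2,\qquad\sum_j|p_j|\le2,\qquad\sum_j(p_j)_-\le\frac D2+\frac\eta{2\beta}.\tag{10}$$

Choose a smooth convex $\zeta:\mathbb R\to[0,\infty)$ that vanishes on $[0,1]$ and satisfies $\zeta'(1+\omega)>2G$ and $\zeta'(-\omega)<-2G-\frac32(\eta+2\beta)C$. Define

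$$\Psi(\theta,t)=\sum_{j=0}^np_j(\theta)u_j(t)+\big(\eta+\beta D(\theta)\big)R(t)+\sum_l\zeta(t_l),$$

$$f(\theta)=\beta R_1D(\theta)-\min_{t\in\mathbb R^k}\Psi(\theta,t).$$

**Lemma 13** *The function $f$ is convex and $C^\infty$ near $\Theta$, and its Hessian has rank at most $k$. Moreover:*

*(i) $f(x_\sigma)\le-7/8$, while $f(\theta)\ge-1/8$ whenever $p_n(\theta)\le\eta$;*

*(ii) $\max_\Theta f-\min_\Theta f\le9\beta C$, and on the simplex this difference is at most $5/4$.*

**Proof** By (10), $\nabla_t^2\Psi\succeq(\eta/2)I$ for $\theta\in\Theta$, and strong convexity persists for $\theta$ near $\Theta$. So the minimizer $t(\theta)$ is unique and smooth. Since $\Psi$ is affine in $\theta$, the function $f$ is convex, and $\nabla f(\theta)$ is a smooth function of $t(\theta)\in\mathbb R^k$ alone. This bounds the rank.

The slope conditions on $\zeta$ give $\partial_{t_l}\Psi>0$ for $t_l\ge1+\omega$ and $\partial_{t_l}\Psi<0$ for $t_l\le-\omega$. Hence $t(\theta)$ lies within $\omega$ of $Q$.

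At $x_\sigma$ we have $D=0$, $p_n=1$ and all other $p_j=0$. So $f(x_\sigma)\le-1+\eta R_1\le-7/8$. Evaluating $\Psi$ at $t=\mathbf 1$ gives

$$f(\theta)\ge-p_n(\theta)-\eta R_1,$$

which completes (i). Evaluating it at $t(\theta)$ gives

$$f\le2\beta R_1D+3\sum_j(p_j)_-+\eta R_1 .$$

By (10), these two bounds make the oscillation at most $8\beta C+9\le9\beta C$. On the simplex, $D=0$ and $0\le p_j\le1$, so $-9/8\le f\le1/8$. ∎

Let $\Psi_i$ and $f_i$ be obtained by replacing $w_j$ with $0$ for all $j>i$. They depend only on the first $i$ letters of $\sigma$. This replacement merges the weights $p_i,\dots,p_n$, so (10) still holds and $\Psi_i$ is strongly convex in $t$ near $\Theta$. Also,

$$\Psi-\Psi_i=\sum_{j>i}w_j\,(u_j-u_{j-1}).\tag{11}$$

**Lemma 14 (One letter per query)** *Let $1\le i\le n-1$ and $\theta\in\Theta$. If $\sum_{j\ge i}|p_j(\theta)|\le\eta$, then $f=f_i$ in a neighborhood of $\theta$.*

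**Proof** Let $t=t(\theta)$, let $\bar t$ be its coordinatewise projection onto $Q$, and put $\mu=\eta+\beta D(\theta)$. We first show that $\bar t$ is $(i-1)$-stationary. Dividing $\nabla_t\Psi=0$ by $\mu$ gives

$$c'+\frac1\mu\sum_{j<i}(p_j)_+\nabla u_j(t)+\frac1\mu\big(\zeta'(t_l)\big)_l=0,\tag{12}$$

where

$$c'=\frac32c+t+\frac1\mu\Big(\sum_{j\ge i}p_j\nabla u_j(t)-\sum_{j<i}(p_j)_-\nabla u_j(t)\Big).$$

By (10) and the hypothesis, $\|c'-\frac32c\|_\infty\le2+\frac32G\le\frac12\min_lc_l$. So $c\le c'\le2c$.

The last term of (12) lies in the normal cone of $Q$ at $\bar t$. The middle term is a nonnegative combination of gradients $\nabla\ell_j$ with $j<i$, involving only those $\ell_j$ that are nonnegative somewhere within $2\omega$ of $\bar t$. Each of these satisfies $\ell_j(\bar t)\ge-2\omega kG\ge-1/2$. Thus (12) is the optimality condition in Definition 10.

Within distance $3\omega$ of $\bar t$, each $\ell_j$ changes by at most $\delta/2$. By (C2), $\max_{j\le i}\ell_j\ge\max_{j>i}\ell_j$ throughout that region. Hence $u_i=\dots=u_n$ within $2\omega$ of $\bar t$, which is a neighborhood of $t$.

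For $\theta'$ close to $\theta$, (11) now shows that $\Psi(\theta',\cdot)$ and $\Psi_i(\theta',\cdot)$ agree near $t(\theta')$. Both are convex, so they have the same minimum. ∎

The last step is the standard coupling argument for randomized lower bounds, as in [17].

**Lemma 15** *For every randomized algorithm making at most $n-1$ queries to a local oracle, there is a word $\sigma$ for which its output has error at least $3/4$ on $f$ with probability at least $3/4$.*

**Proof** We may assume that there are exactly $n-1$ queries. Fix the algorithm's random seed and draw $\sigma$ uniformly. Consider a simulated run in which query $i$ is answered using $f_i$. Call its queries $\theta^1,\dots,\theta^{n-1}$ and its output $\theta^n$. Then $\theta^i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$.

Condition on these letters, and fix a representation $\theta^i=\sum_v\theta_vx_v$ with $\sum_v|\theta_v|\le1$. The sum of $|\theta_v|$ over the words beginning with $\sigma_1,\dots,\sigma_i$ has expectation at most $1/B$. By Markov's inequality and (9),

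$$\mathbb P\Big(\sum_{j\ge i}|p_j(\theta^i)|>\eta\Big)\le\frac2{B\eta}\le\frac1{4n}.$$

With probability at least $3/4$, none of these $n$ events occurs. In that case Lemma 14 shows inductively that the simulated run is the true run on $f$. Lemma 13(i) then gives $f(\theta^n)-f(x_\sigma)\ge3/4$. Averaging over the seed and choosing the worst $\sigma$ completes the proof. ∎

**Proof [of Theorem 3]** Use the chain of Lemma 12, with $n=m^d$, $G=6$ and $\delta=1/k$. Then $\beta=432k^3$, $k\le2md$ and $C\le(500m^2d)^d$, so $192\beta C<1/\varepsilon$.

Shift $f$ and divide it by $9\beta C$, using the same constants for every $\sigma$. The bounds in the proof of Lemma 13 do not depend on $\sigma$, so this can be done so that A1 holds. The error in Lemma 15 becomes $1/(12\beta C)>\varepsilon$.

The first assignment gives an $\ell_1$ ball. For the second, $1/\eta\le24C$ and $n^2\le1/\varepsilon$ give $B\le192n^2\beta C\le\varepsilon^{-2}$. Hence $1+nB^2\le\varepsilon^{-5}$. ∎

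**Proof [of Corollary 4]** For (i), take $m=2$.

For (ii), put $b=\lceil1/\xi\rceil$ and $m=d^b$ for $d\ge2$, and let $\varepsilon_d$ be the accuracy in Theorem 3. Given $\varepsilon$, take the largest $d$ with $\varepsilon_d\ge\varepsilon$. Then $k\le2d^{b+1}$ and $d\le\log(1/\varepsilon)$. As $\varepsilon\to0$,

$$\frac{\log m^d}{\log(1/\varepsilon)}\ge\frac{bd\log d}{\log(1/\varepsilon_{d+1})}\longrightarrow\frac b{2b+1}>\frac12-\xi .\qquad∎$$

**Proof [of Theorem 5]** We may assume $n\ge2$. Use the chain of Lemma 11 with $G=G_1$ and $c=3G+4$, and let $\Theta$ be the simplex. The function $\frac45(f+\frac98)$ satisfies A1 with $k=1$. The error in Lemma 15 becomes $3/5>1/2$. ∎
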